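# CONIC DECOMPOSITION IN AN ARBITRARY ORDER: CONVERGENCE AND FAILURE OF DYKSTRA'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's algorithm projects a vector on a nonempty intersection of finitely many closed convex sets by visiting one set at a time. For cones it constructs the conic decomposition. We show that visiting every set infinitely often is not enough, even in finite dimension. For the positive semidefinite $4\times4$ matrices and two subspaces, the iterates can converge to a wrong point. For $6\times6$ matrices and three subspaces, they can fail to converge.

In finite dimension, every such order does succeed under the usual relative interior condition. In any Hilbert space, the scaling step of Barzilai and Ben-Tal gives norm convergence in every such order for at most three cones, and for any finite number of subspaces.

We also construct a convex function of three variables, with Lipschitz gradient and attained minimum but unbounded level sets, on which exact cyclic coordinate descent stalls above the minimum value.

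**Key Words:** Conic decomposition, Dykstra's algorithm, Free steering, Products of projections, Coordinate descent.

## 1. *Introduction*

Let $C$ be a closed convex cone in a real Hilbert space $H$, with polar cone $C^*$. By Moreau's theorem [15], each $b\in H$ splits uniquely as

$$b=z^*+y^*,\qquad z^*\in C,\quad y^*\in C^*,\quad (z^*,y^*)=0. \tag{1.1}$$

Suppose that $C$ is the closure of a sum of closed convex cones $K_1+\dots+K_N$, and put $D_i=K_i^*$. Writing $P$ for the nearest point map, we have

$$y^*=P_Db,\qquad D=D_1\cap\dots\cap D_N. \tag{1.2}$$

We also consider (1.2) for arbitrary closed convex sets $D_i$, always with $D\ne\emptyset$.

The classical methods for (1.2) visit the sets one at a time, in some order $i_1,i_2,\dots$. Hildreth [10] treated finitely many half-spaces. Barzilai and Ben-Tal [3] treated countably many rays $K_i$ in Hilbert space. They followed each visit by a scaling of the current approximation to $z^*$, and they required each index to recur with bounded gaps. Dykstra [7] and Boyle and Dykstra [6] proved convergence for general sets in cyclic order, without scaling. Hundal and Deutsch [11] studied non-cyclic orders.

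Call an order *free* if every index occurs in it infinitely often. This is the natural requirement when the sets are handled asynchronously. In finite dimension it suffices for finding some point of $D$ by successive projections [4].

For the nearest point problem, the results known to us for all free orders concern linear constraints. They cover polyhedra [11, 12] and, in the weak topology, subspaces [1]. For subspaces, norm convergence can fail in infinite dimension [16, 13].

Our main result is that a free order does not suffice for Dykstra's algorithm, even for a small matrix nearness problem.

**Example 1.1.** For symmetric $2\times2$ matrices put

$$\begin{pmatrix}t&a\\a&c\end{pmatrix}^{\sharp}=\begin{pmatrix}t+2a+30c&a+c\\a+c&c\end{pmatrix}.$$

Take the positive semidefinite $4\times4$ matrices and the two subspaces $\{\operatorname{diag}(Z,Z^\sharp)\}$ and $\{\operatorname{diag}(Z^\sharp,Z)\}$. For a large integer $s$, let

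$$b=\operatorname{diag}\left(\begin{pmatrix}1&-s\\-s&-s^2\end{pmatrix},0\right).$$

Then $y^*=\operatorname{diag}(\frac12,0,\frac12,0)$. For $r=0,1,2,\dots$, alternate $(s+r)^9$ times between the cone and a subspace, using the first subspace for even $r$ and the second for odd $r$. The three sets have frequencies $\frac12,\frac14,\frac14$, and the gaps at time $k$ are $O(k^{9/10})$. Nevertheless, Dykstra's iterates converge to a matrix within $O(1/s)$ of $\operatorname{diag}(1,0,1,0)$.

Section 2 defines the algorithms and Section 3 develops their properties. Section 4 proves two positive results, valid for every free order.

* Dykstra's algorithm converges in finite dimension if the polyhedral sets and the relative interiors of the other sets have a common point. Two Hilbert space versions are also given.
* With scaling, it converges in norm in any Hilbert space for at most three cones, and for finitely many subspaces. Thus the scaling step of [3] repairs both Example 1.1 and the examples of [16, 13].

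Section 5 proves Example 1.1 and gives a four-set example with no limit. Section 6 carries the construction over to cyclic coordinate descent.

## 2. *The Algorithms*

Initially $u_1^0=\dots=u_N^0=0$, $z_0=0$ and $y_0=b$. At iteration $k$, with $i=i_k$, compute

$$x_k=P_{D_i}(y_{k-1}+u_i^{k-1}), \tag{2.1}$$

$$\hat u_i=u_i^{k-1}+y_{k-1}-x_k,\qquad \hat u_j=u_j^{k-1}\quad(j\ne i), \tag{2.2}$$

$$u_j^k=\tau_k\hat u_j\quad(\text{all }j),\qquad z_k=\sum_j u_j^k,\qquad y_k=b-z_k. \tag{2.3}$$

Note that $\sum_j\hat u_j=b-x_k$.

*Dykstra's algorithm* takes $\tau_k=1$, so that $y_k=x_k$.

*The scaled algorithm* is defined when all the $D_i$ are cones. It takes

$$\tau_k=\frac{(b,b-x_k)}{\|b-x_k\|^2}\qquad(\tau_k=1\text{ if }x_k=b). \tag{2.4}$$

### 2.1 Remarks

(a) When the $K_i$ are rays, the scaled algorithm performs the steps of the CD Algorithm of [3].

(b) When $D_i$ is a subspace, $u_i^{k-1}\perp D_i$, and (2.1) reads $x_k=P_{D_i}y_{k-1}$.

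## 3. *Properties of the Algorithms*

Let $S_i(u)=\sup_{c\in D_i}(u,c)$. The first lemma is the standard dual descent estimate (see [8]), together with the Bessel inequality of [3].

**Lemma 3.1.** *In both algorithms $\tau_k>0$, and $u_{i_k}^k$ is normal to $D_{i_k}$ at $x_k$. For every $c\in D$,*

$$\|y_k-c\|^2+2\sum_i\big[S_i(u_i^k)-(u_i^k,c)\big]+\sum_{j\le k}\big(\|y_{j-1}-x_j\|^2+\|x_j-y_j\|^2\big)\le\|b-c\|^2. \tag{3.1}$$

*For cones, $z_k\in C$ and*

$$\|y_{k-1}-x_k\|^2\le\|y_{k-1}\|^2-\|x_k\|^2,\qquad \|x_k-y_k\|^2=\|x_k\|^2-\|y_k\|^2. \tag{3.2}$$

*In the scaled algorithm, $(y_k,z_k)=0$.*

*Proof.* The vector $\hat u_i$ is normal at $x_k$, so $S_i(\hat u_i)=(\hat u_i,x_k)$. Hence (2.1)–(2.2) lower

$$\Psi=\|y\|^2+2\sum_iS_i(u_i)$$

by

$$\|y_{k-1}-x_k\|^2+2\big[S_i(u_i^{k-1})-(u_i^{k-1},x_k)\big].$$

The bracket is non-negative.

For cones, the normals lie in $K_i$, where $S_i$ vanishes. Inductively $\|x_k\|\le\|b\|$, so (2.4) gives $\tau_k\ge\frac12$. The scaled vector $z_k$ is the projection of $b$ on the span of $b-x_k$. This gives the orthogonality and the equality in (3.2).

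Finally, the first two terms of (3.1) differ from $\Psi$ by a constant. Summing the decreases proves (3.1). □

In particular $\{y_k\}$ is bounded, and $y_{k-1}-x_k$ and $x_k-y_k$ tend to zero. The next lemma is the concluding argument of [3].

**Lemma 3.2.** *In the scaled algorithm, if $\{y_k\}$ has a weak cluster point in $D$, then $y_k\to y^*$.*

*Proof.* By (1.1) and Lemma 3.1,

$$\|y_k-y^*\|^2=(y_k-y^*,z^*-z_k)\le(y_k,z^*).$$

Since $D=C^*$, a subsequence converges in norm to $y^*$. Also $\|y_k-y^*\|^2\le\|y_k\|^2-\|y^*\|^2$, and the right side is non-increasing. □

We shall use the following condition.

**(Q)** Each $D_i=M_i+E_i$, where $M_i$ is a closed subspace and $E_i\subset M_i^\perp$ is a finite-dimensional closed convex set. Moreover, some $c_0\in D$ lies in $M_i+\operatorname{ri}E_i$ for every $i$ such that $E_i$ is not polyhedral.

In finite dimension one can take $M_i=\{0\}$, and (Q) is the usual constraint qualification. Closed subspaces always satisfy (Q).

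**Lemma 3.3.** *Assume (Q). Let $k_n\to\infty$ be times at which $D_i$ is visited, and let $y_{k_n}\rightharpoonup p$. Then $p\in D_i$, and*

$$\limsup_n\,(u_i^{k_n},c-p)\le0\qquad\forall c\in D_i. \tag{3.3}$$

*Proof.* Write $x=x_{k_n}$ and $u=u_i^{k_n}$. Then $x\rightharpoonup p$, so $p\in D_i$. By normality it suffices to prove $(u,x-p)\to0$. We have $u\perp M_i$, and the $E_i$-component of $x$ converges in norm to that of $p$.

If $E_i$ is polyhedral, every constraint active at $x$ is active at $p$ for large $n$. Then $u$ is normal at both points, and $(u,x-p)=0$.

Otherwise let $V$ be the subspace parallel to $\operatorname{aff}E_i$. For some $\delta>0$,

$$\delta\|P_Vu\|\le S_i(u)-(u,c_0).$$

The right side is bounded by (3.1). Therefore $(u,x-p)=(P_Vu,P_V(x-p))\to0$. □

The next proof uses the induction of Amemiya and Ando [1] on the number of sets visited.

**Lemma 3.4.** *Under (Q), the sequence $\{y_k\}$ converges weakly in both algorithms.*

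*Proof.* We prove the following by induction on $m$. If $j_n\le k_n$, $j_n\to\infty$, and at most $m$ sets are visited during $(j_n,k_n]$, then $y_{j_n}-y_{k_n}\rightharpoonup0$. The case $m=0$ is trivial, and the case $m=N$ gives the lemma. Assume the statement for $m-1$, and drop the subscript $n$.

Put $\Theta_l=\tau_1\cdots\tau_l$. By cutting $[j,k]$ in two, we may assume that the least value $\Theta_{\min}$ on this interval occurs at an endpoint. Put $\lambda_l=\Theta_{\min}/\Theta_l\in(0,1]$. Passing to subsequences, assume that the set $I$ of visited indices is fixed and that

$$y_j\rightharpoonup p,\qquad y_k\rightharpoonup q,\qquad \lambda_j\to\lambda,\qquad\lambda_k\to\mu.$$

Then $\max(\lambda,\mu)=1$. We must show that $p=q$.

For $i\in I$, let $\alpha_i$ and $\beta_i$ be the first and last visits to $D_i$ in $(j,k]$. The vector $\lambda_lu_i^l$ changes only when $i_l=i$, and then by $\lambda_{l-1}(y_{l-1}-x_l)$. Hence

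$$\lambda_kz_k-\lambda_jz_j=\sum_{i\in I}\big(\lambda_{\beta_i}u_i^{\beta_i}-\lambda_{\alpha_i}u_i^{\alpha_i}\big)+o(1). \tag{3.4}$$

The index $i$ is absent from $(j,\alpha_i-1]$ and from $(\beta_i,k]$. By induction, $y_{\alpha_i}\rightharpoonup p$ and $y_{\beta_i}\rightharpoonup q$. Lemma 3.3 thus applies at both times, and $p,q\in D_i$.

*Dykstra's algorithm.* All $\lambda_l$ equal 1. Multiplying (3.4) by $p-q$ and using (3.3) gives $\|p-q\|^2\le0$.

*The scaled algorithm.* Let $L=\lim\|y_l\|^2$. Since $(y_l,z_l)=0$, we have $(b,p)=(b,q)=L$. Put

$$A=L-(p,q),\qquad A_p=L-\|p\|^2\ge0,\qquad A_q=L-\|q\|^2\ge0.$$

For $i\in I$, every $u_i^l$ has non-positive inner product with $p$ and with $q$. Taking $c=0$ in (3.3) gives $(u_i^{\alpha_i},p)\to0$ and $(u_i^{\beta_i},q)\to0$. Multiplying (3.4) by $p$ and then by $q$, we obtain

$$\mu A\le\lambda A_p,\qquad \lambda A\le\mu A_q. \tag{3.5}$$

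Now $2A=A_p+A_q+\|p-q\|^2$. If $p\ne q$, then $A>\sqrt{A_pA_q}\ge0$. By (3.5), neither $\lambda$ nor $\mu$ can vanish. Multiplying the two inequalities then gives $A^2\le A_pA_q$, a contradiction. □

**Lemma 3.5.** *In the scaled algorithm, suppose $i_j=\dots=i_k$. Then $\|x_j-x_k\|\le7\varepsilon$, where $\varepsilon=(\|x_j\|^2-\|x_k\|^2)^{1/2}$.*

*Proof.* Let $i$ be the common index. During this run the other multipliers are only rescaled. So $x_l=P_{D_i}(b-\theta_lw)$ for a fixed vector $w$ and scalars $\theta_l$. By (1.1), for $l,n\in[j,k]$,

$$\|x_l\|^2-\|x_n\|^2\ge\|x_l-x_n\|^2+2(\theta_n-\theta_l)(x_n,w). \tag{3.6}$$

Let $l<n$, and suppose $(x_l,w)$ and $(x_n,w)$ have the same sign: positive, negative or zero. Since $\|x_n\|\le\|x_l\|$, (3.6) with $l,n$ interchanged gives $(\theta_n-\theta_l)(x_l,w)\ge0$. The last term of (3.6) is therefore non-negative, and $\|x_l-x_n\|\le\varepsilon$.

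The points thus fall into at most three classes, each of diameter at most $\varepsilon$. Consecutive points are within $2\varepsilon$ by (3.2). Starting from $x_j$, pass repeatedly to the last member of the current class and then to its successor. This reaches $x_k$ by a path of length at most $3\varepsilon+4\varepsilon$. □

## 4. *Convergence in a Free Order*

**4.1 Theorem.** *Run Dykstra's algorithm in a free order.*

(a) *Under (Q), $y_k\rightharpoonup y^*$. In particular, $y_k\to y^*$ if $H$ is finite-dimensional.*

(b) *If $D_1\cap\operatorname{int}D_2\cap\dots\cap\operatorname{int}D_N\ne\emptyset$, then $y_k\to y^*$ in any Hilbert space.*

*Proof.* (a) Let $p$ be the weak limit from Lemma 3.4. Apply Lemma 3.3 at the last visit to each set before time $k$. This gives $p\in D$ and

$$(b-p,c-p)=\lim_k\sum_i(u_i^k,c-p)\le0\qquad\forall c\in D. \tag{4.1}$$

Hence $p=y^*$.

(b) Inequality (3.1), at a point of the stated intersection, bounds $u_2^k,\dots,u_N^k$. Then $u_1^k$ is bounded as well. Repeat the induction of Lemma 3.4 in the norm topology. It gives $y_j-x_{\alpha_i}\to0$ and $y_k-x_{\beta_i}\to0$. By (3.4), boundedness and normality,

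$$\|y_j-y_k\|^2=\sum_{i\in I}\big(x_{\alpha_i}-x_{\beta_i},\,u_i^{\beta_i}-u_i^{\alpha_i}\big)+o(1)\le o(1).$$

So $\{y_k\}$ has a norm limit $p\in D$. Boundedness and normality give (3.3), and (4.1) follows. □

**4.2 Theorem.** *Let the $D_i$ be closed convex cones in any Hilbert space, and run the scaled algorithm in a free order. Then $y_k\to y^*$ and $z_k\to z^*$ in norm in each of the following cases:*

(a) *(Q) holds, as it does when all the $D_i$ are subspaces;*

(b) *$N\le3$.*

*Proof.* (a) The weak limit from Lemma 3.4 lies in every $D_i$. Apply Lemma 3.2.

(b) There are arbitrarily late runs $i_j=\dots=i_k$ such that $i_{j-1},i_j,i_{k+1}$ include all the indices. For $N=3$, the order would otherwise eventually use only two indices; for $N<3$ the claim is clear.

By Lemmas 3.1 and 3.5, the mutual distances of $x_{j-1},x_j,x_{k+1}$ tend to zero along these runs. They have a common weak cluster point, which lies in $D$. Apply Lemma 3.2. □

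### 4.3 Remarks

(a) The polyhedral and subspace cases of Theorem 4.1(a) belong to the earlier work cited in Section 1. By [13], weak convergence there cannot be replaced by norm convergence. Theorem 4.2(a) obtains norm convergence with one extra line search per projection.

(b) We do not decide whether scaling suffices for four or more cones without (Q).

## 5. *The Semidefinite Case*

Let $m\in\{1,2\}$. Let $\mathcal S$ be the symmetric matrices of order $m+1$, with the trace inner product, and let $Q\subset\mathcal S$ be the positive semidefinite cone. For $F$ of order $m$, $g,v\in\mathbb R^m$ and $h,\sigma\in\mathbb R$, write

$$[F,g,h]=\begin{pmatrix}F&g\\g^T&h\end{pmatrix},\qquad R(v,\sigma)=[vv^T,\sigma v,\sigma^2],\qquad Y(v)=[\tfrac12(I+vv^T),0,0].$$

For a unit vector $e\in\mathbb R^m$, define a linear map $T_e$ on $\mathcal S$. The map and its adjoint are

$$\begin{aligned}T_e[F,g,h]&=[F,\ g+(\operatorname{tr}F)e,\ h+2e\cdot g+30\operatorname{tr}F],\\ T_e^*[F,g,h]&=[F+(2e\cdot g+30h)I,\ g+he,\ h].\end{aligned} \tag{5.1}$$

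In $H=\mathcal S\times\mathcal S$ take

$$D_0=Q\times Q,\qquad M_e=\{(Z,T_e^*Z):Z\in\mathcal S\},\qquad M'_e=\{(T_e^*Z,Z):Z\in\mathcal S\}.$$

We may identify $H$ with block diagonal matrices of order $2m+2$. Replacing $D_0$ by the full semidefinite cone then changes neither the iterates nor the intersection.

Let $e_0$ be the first coordinate vector, and put

$$b=([I,-se_0,-s^2],\,0). \tag{5.2}$$

The order consists of *phases* $r=0,1,2,\dots$. Phase $r$ has $\ell_r$ pairs of visits, each pair being to $D_0$ and then to a subspace. The subspace is $M_{e_r}$ for even $r$ and $M'_{e_r}$ for odd $r$.

**5.1 Failure Theorem.** *Let $s$ be sufficiently large, and let $\ell_r\ge(s+r)^9$ for all $r$. Apply Dykstra's algorithm to (5.2).*

(a) *Let $m=1$ and $e_r=1$ for all $r$, so that three sets are used. Put $U=[1,0,0]$. Then $y^*=\frac12(U,U)$, but $y_k\to t(U,U)$ with $t=1+O(1/s)$.*

(b) *Let $m=2$ and $e_r=(1,0)$ for even $r$. For odd $r$ one can choose $e_r=(0,\pm1)$, with each sign used infinitely often, so that $\{y_k\}$ does not converge. Four sets are used.*

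The idea is that each phase moves the multiplier of $D_0$ from one copy of $Q$ to the other, applying approximately $T_e$ to it. The multiplier escapes to infinity while $\|y_k\|$ hardly decreases.

Below, $\rho$ is large and all implied constants are absolute.

**Lemma 5.2.** *Let $|v|\le2$, $\rho/4\le\sigma\le2\rho$, $\sigma'>0$ and $1/\rho\le\delta\le1$. If $R(v',\sigma')-T_eR(v,\sigma)=O(\delta)$, then*

$$\sigma'=\sigma+e\cdot v+O(1/\rho),\qquad v'=v+\frac{|v|^2e-(e\cdot v)v}{\sigma}+O(\delta/\rho). \tag{5.3}$$

*Proof.* The last columns give $\sigma'^2=(\sigma+e\cdot v)^2+O(1)$ and $\sigma'v'=\sigma v+|v|^2e+O(\delta)$. Solve for $\sigma'$ and then for $v'$. □

To follow the algorithm, put $w=(w_1,w_2)=-(y+u_0)$. This equals $-b$ plus the multipliers of the subspaces. A visit to $D_0$ leaves $w$ unchanged and gives

$$y=P_{D_0}(-w)=-\nabla\varphi(w),\qquad \varphi(w)=\tfrac12\operatorname{dist}(w,D_0)^2.$$

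A subsequent visit to a subspace $M$ adds $P_{M^\perp}y$ to $w$. A phase is therefore gradient descent, with step 1, on the restriction of $\varphi$ to $w+M^\perp$.

Since $M_e^\perp=\{(A,B):A+T_eB=0\}$, a phase with $M_e$ preserves

$$W=w_1+T_ew_2.$$

By (5.1) and (5.2), the upper left blocks of $w_1$ and $w_2$ always add up to $-I$.

**Lemma 5.3.** *Suppose a phase with $M_e$, of $\ell\ge\rho^9$ pairs, starts at $w$. Assume that $\|w\|\le10\rho^2$ and $W=[-I,g,h]$, where*

$$\rho^2/25\le h\le9\rho^2,\qquad \tfrac12\le|g|^2/h\le\tfrac32.$$

*Then there are $v$ with $|v|\le2$ and $\sigma>0$ such that*

$$W=R(v,\sigma)-(I+T_e)Y(v)+O(1/\rho), \tag{5.4}$$

*and the phase ends at*

$$w=\big(R(v,\sigma)-Y(v),\,-Y(v)\big)+O(1/\rho). \tag{5.5}$$

*There is also $\bar y=(Y(v),Y(v))+O(1/\rho)$ such that every iterate of the phase satisfies*

$$\|y-\bar y\|^2\le\|y\|^2-\|\bar y\|^2. \tag{5.6}$$

*The first iterate after the phase is $\bar y+O(1/\rho)$.*

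*Proof.* Write $T=T_e$ and $G=I+TT^*$.

*Step 1: a decomposition of $W$.* Apply (1.1) to $Q$, with the inner product $(G^{-1}\cdot,\cdot)$. This gives

$$W=X-GZ,\qquad X,Z\in Q,\qquad (X,Z)=0. \tag{5.7}$$

The matrix $[gg^T/h,g,h]\in Q$ is within $O(1)$ of $W$. Hence $Z=O(1)$ and $X=W+O(1)$.

Write $X=[F,g',h']$ and $Z=[\Gamma,a,c]$. The last column of $ZX=0$ gives

$$a=-\Gamma g'/h',\qquad c=g'^T\Gamma g'/h'^2.$$

Thus $\kappa:=2e\cdot a+30c=O(1/\rho)$. The upper left block of (5.7) reads

$$2\Gamma=F+(1-\kappa)I.$$

So $\Gamma$ is positive definite, $Z$ has rank at least $m$, and $X$ has rank one. Write $X=R(v,\sigma)$ with $\sigma>0$. Then $\sigma$ is comparable to $\rho$, and $0.4\le|v|^2\le1.6$. Moreover,

$$\Gamma v=\lambda v,\qquad \lambda=\tfrac12(|v|^2+1-\kappa),\qquad \Gamma\succeq\tfrac\lambda3I.$$

Both $Z$ and $T^*Z$ equal $Y(v)+O(1/\rho)$, which proves (5.4).

*Step 2: $T^*Z$ is positive definite.* For any $v',\sigma'$, put $d=v'-(\sigma'/\sigma)v$ and $\omega=|v||v'|/\sigma$. Substituting $a=-\lambda v/\sigma$ and $c=\lambda|v|^2/\sigma^2$ gives

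$$(T^*Z,R(v',\sigma'))=d^T\Gamma d+\frac{2\lambda}{\sigma}\beta+30\lambda\omega^2,$$

where

$$\begin{aligned}\beta&=\frac{\sigma'}{\sigma}|v|^2(e\cdot v')-|v'|^2(e\cdot v)\\&=(e\cdot d)(v\cdot v')-(e\cdot v)(d\cdot v')-(v\cdot d)(e\cdot v').\end{aligned}$$

Thus $|\beta|\le3|v||v'||d|$, and the form is at least

$$\lambda\big(\tfrac13|d|^2-6|d|\omega+30\omega^2\big).$$

This quadratic is positive definite in $(|d|,\omega)$. Since $|v'|^2+\sigma'^2=O(\rho^4)(|d|^2+\omega^2)$, there is an absolute $\gamma>0$ with

$$T^*Z\succeq\gamma\rho^{-4}I. \tag{5.8}$$

*Step 3: the end of the phase.* Put $\bar y=(Z,T^*Z)$ and $\bar w=(X,0)-\bar y$. By (5.7), $\bar w\in w+M_e^\perp$. By (5.7) and (5.8), $P_{D_0}(-\bar w)=\bar y\in M_e$. So $\bar w$ minimizes $\varphi$ on this affine space.

Let $(X_1,X_2)-y$ be any point of the same affine space, with $X_1,X_2\in Q$. Its difference from $\bar w$ is orthogonal to $\bar y$. Therefore

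$$\|y\|^2-\|\bar y\|^2=\|y-\bar y\|^2+2(Z,X_1)+2(T^*Z,X_2). \tag{5.9}$$

This proves (5.6).

For a convex function with 1-Lipschitz gradient and a minimizer $\bar w$, taking $\ell$ gradient steps of length 1 from $w$ leaves an error of at most $\|w-\bar w\|^2/(2\ell)$ in value [5, Theorem 3.1]. Here this is $O(\rho^{-5})$.

Decompose the final point as $(X_1,X_2)-y$ by (1.1). Its $y$ is the first iterate after the phase. Then (5.8) and (5.9) give

$$y-\bar y=O(\rho^{-5/2}),\qquad X_2=O(1/\rho).$$

Since $W$ is preserved, $X_1=X+O(1/\rho)$. This proves (5.5). □

*Proof of Theorem 5.1.* Put $\rho=s+r$ in phase $r$. For odd phases, use Lemma 5.3 with the two components interchanged. The lemma applies to phase 0, and (5.4) gives

$$v_0=e_0+O(1/s),\qquad \sigma_0=s+O(1/s).$$

We maintain inductively

$$0.9\le|v_r|\le1.1,\qquad \rho/4\le\sigma_r\le2\rho. \tag{5.10}$$

With $e=e_{r+1}$, (5.5) shows that the invariant of the next phase is

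$$W=T_eR(v_r,\sigma_r)-(I+T_e)Y(v_r)+O(1/\rho).$$

By (5.10), the hypotheses of Lemma 5.3 hold again. Comparison with (5.4) gives

$$R(v_{r+1},\sigma_{r+1})-T_eR(v_r,\sigma_r)=(I+T_e)\big(Y(v_{r+1})-Y(v_r)\big)+O(1/\rho). \tag{5.11}$$

The right side is $O(1)$, so Lemma 5.2 gives $v_{r+1}-v_r=O(1/\rho)$. Hence the right side is in fact $O(1/\rho)$, and (5.3) holds with $\delta=1/\rho$.

The main increment of $v$ in (5.3) is orthogonal to $v$. Consequently

$$|v_{r+1}|=|v_r|+O(\rho^{-2}). \tag{5.12}$$

Summation gives $|v_r|=1+O(1/s)$ throughout. This preserves the first condition of (5.10); the second is checked below in each case.

(a) Here $\sigma_{r+1}-\sigma_r\in[0.8,1.2]$, which preserves (5.10). By (5.12), $v_r^2$ has a limit $1+O(1/s)$. The vectors $\bar y$ of the successive phases therefore converge to $t(U,U)$, with $t=1+O(1/s)$.

The non-increasing sequence $\|y_k\|$ tends to $\|t(U,U)\|$, by the last assertion of Lemma 5.3. Then (5.6) gives $y_k\to t(U,U)$.

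On the other hand, (5.1) shows that $(T_1^*)^2Z=Z$ only for multiples of $U$. Thus $D$ is the ray through $(U,U)$. Since $(b,(U,U))=1$, we have $y^*=\frac12(U,U)$.

(b) Let $\theta$ be the polar angle of $v$, initially $O(1/s)$. Over an odd phase and the following even phase, (5.3) gives

$$\Delta\sigma=|v|(\cos\theta\pm\sin\theta)+O(1/\rho),$$

$$\Delta\theta=\frac{|v|}{\sigma}(\pm\cos\theta-\sin\theta)+O(\rho^{-2}).$$

Use the plus sign until $\theta>0.1$, then the minus sign until $\theta<-0.1$, and repeat.

While $|\theta|\le0.2$, we have $\Delta\sigma\in[0.6,1.4]$, and $\Delta\theta$ has the chosen sign and size comparable to $1/\rho$. So $|\theta|\le0.2$ and (5.10) persist. Since $\sum1/\rho$ diverges, the sign changes infinitely often. Hence $Y(v_r)$ has no limit. By the last assertion of Lemma 5.3, neither has $y_k$. □

### 5.4 Remarks

(a) Three sets is the least possible number in part (a). Repeating a visit immediately changes nothing, so a free order on two sets is effectively cyclic, and [6] applies.

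(b) The sets in part (a) are linearly regular: $\operatorname{dist}(y,D)$ is at most a constant times the largest distance from $y$ to the three sets. Indeed, the subspaces meet in a line, and on that line the distances to $D_0$ and to $D$ agree. Optimal multipliers also exist, since $b-y^*\in M_1^\perp+M_1'^\perp$. So these two properties together cannot replace (Q) in Theorem 4.1(a).

## 6. *An Example in Three Variables*

Powell's example [17] of the failure of cyclic coordinate descent has three variables and is not convex. For convex functions, Bolte and Pauwels [14] showed that block descent iterates need not converge. In the following convex example, the *values* converge to the wrong number.

It is known that small gradients need not imply nearly minimal values on an unbounded level set, as the function $g^2/h$ shows (see [2]). Here exact coordinate descent itself produces such a sequence.

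**6.1 Theorem.** *There is a convex semialgebraic function $\Phi$ on $\mathbb R^3$, with 1-Lipschitz gradient and $\min\Phi=\Phi(0)=0$, with the following property. From a suitable starting point, exact minimization over $\xi_1,\xi_2,\xi_3,\xi_1,\dots$ has a unique solution at every step, but the values of $\Phi$ tend to a positive limit.*

*Proof.* Take $m=1$ and $T=T_1$ in Section 5. Then

$$TR(v,\sigma)=R(v,\sigma+v)+[0,0,29v^2], \tag{6.1}$$

so $TQ\subset Q$. For $X=[F,g,h]$, the lower right entries of $X$, $TX$ and $T^2X$ are

$$h_0=h,\qquad h_1=h+2g+30F,\qquad h_2=h+4g+62F.$$

Let $Q_+=\{X\in Q:g\ge0\}$, and define

$$A_1X=(h_2,h_0,h_1,F),\quad A_2X=(h_1,h_2,h_0,F),\quad A_3X=(h_0,h_1,h_2,F).$$

Each $A_jQ_+$ is a closed cone in the non-negative orthant of $\mathbb R^4$. Their sum $K$ is therefore closed. Put

$$\Phi(\xi)=\tfrac12\operatorname{dist}((\xi,0),K)^2.$$

This function has the stated regularity and minimum. It is invariant under cyclic permutation of the coordinates, so it suffices to describe a step in $\xi_1$.

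*One step.* Let $BX=(h_0,h_1,F)$; the map $B$ is invertible. Deleting the first coordinate turns $A_1X$, $A_3X$ and $A_2X$ into $BX$, $BTX$ and $BJX$ respectively, where

$$JX=[F,\,-2g-46F,\,h_2].$$

Let $BX$ be the projection of $\zeta=(\xi_2,\xi_3,0)$ on $BQ$, and put $\eta=BX-\zeta$. Then $\eta_3=F$, and

$$Z=B^*\eta=[\eta_3+30\eta_2,\ \eta_2,\ \eta_1+\eta_2]\in Q,\qquad (Z,X)=0.$$

Suppose that $\|\eta\|\le1$ and that $X$ has $g>0$. Then $\eta_3>0$, so $Z\ne0$. It follows that

$$X=R(v,\sigma),\qquad Z=t[1,-v/\sigma,v^2/\sigma^2],\qquad v,\sigma,t>0.$$

In particular, $\eta_1,\eta_2=O(1/\sigma)$ when $\sigma$ is large.

For non-zero $X'\in Q_+$, we have $(Z,TX')>0$ by (6.1), and $(Z,JX')>0$ term by term. Hence $BX$ is also the projection of $\zeta$ on

$$BQ_++BTQ_++BJQ_+,$$

and its only preimage in $K$ is $A_1X$. The unique minimizing coordinate is therefore $\xi_1=h_2(X)$, and the resulting value is $\frac12\|\eta\|^2$.

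*Iteration.* The next step has data

$$\zeta'=(\xi_3,\xi_1,0)=BTX-(\eta_2,0,\eta_3).$$

Since $TX\in Q$, its projection error satisfies $\|\eta'\|\le\|\eta\|\le1$. Also

$$B(X'-TX)=\eta'-(\eta_2,0,\eta_3). \tag{6.2}$$

Start from $\xi=(0,s^2,s^2+2s+30)$, with $s$ large. Then $\zeta=BR(1,s)-(0,0,1)$. So $\|\eta\|\le1$ and $X=R(1,s)+O(1)$, whence $v_0=1+O(1/s)$ and $\sigma_0=s+O(1/s)$.

Assume (5.10) at step $r$, with $\rho=s+r$. By (6.2), $X'-TX=O(1)$. Thus $X'$ has positive off-diagonal entry, and the description of one step applies again. Lemma 5.2 gives $v_{r+1}-v_r=O(1/\rho)$.

Since $\eta_3=v_r^2$ and $\eta'_3=v_{r+1}^2$, the right side of (6.2) is now $O(1/\rho)$. A second application of Lemma 5.2 gives

$$v_{r+1}=v_r+O(\rho^{-2}),\qquad \sigma_{r+1}=\sigma_r+v_r+O(1/\rho).$$

Therefore (5.10) persists, and $v_r\to v_\infty=1+O(1/s)$. The values of $\Phi$ converge to $\frac12v_\infty^4>0$. □

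**6.2 Remark.** Two variables cannot give such an example. Suppose the values of a differentiable convex $\Phi$ on $\mathbb R^2$ stay above $\Phi(\xi^*)+\varepsilon$, with $\varepsilon>0$. After a step in $\xi_1$ the gradient is $(0,g)$. Convexity gives $g(\xi_2-\xi_2^*)>0$, and $g(\xi_2'-\xi_2)\le0$ for every later iterate $\xi'$.

Hence the second coordinate stays bounded, and by symmetry so does the first. Every cluster point of exact two-block descent for a continuously differentiable function is stationary [9]. Such a point minimizes $\Phi$, a contradiction.
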